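# Sharp Minimax Rates for Adversarially Robust Linear Classification from Arbitrarily Many Wasserstein-Biased Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarially robust classifiers are often trained with auxiliary data whose distribution lies within some Wasserstein distance of the true one. We determine, up to universal constants, how much such data is worth. Each of the independent training instances may have its own distribution and its own bound on the type-1 Wasserstein distance to the truth. We assume that the true features have one-dimensional projections of bounded density, and that the price of changing a label is at least the reciprocal of this bound. We show that the minimax excess adversarial misclassification error of linear classifiers is given by an explicit optimization problem, for every dimension, every $\ell_p$-attack and every list of distances. The optimal method splits the loss by distance to the decision boundary and estimates each part from a different pool of instances. A variant needs only the ordering of the distances, at a doubly logarithmic cost. For a long history that drifts by $\rho$ per step in dimension $n$, with $n\rho\le 1/2$, the rate is $(n\rho)^{1/3}\log(1/(n\rho))$. By contrast, minimizing any fixed weighting of the training errors incurs at least order $\rho^{1/4}$ in the worst case, already for $n=1$. The results are statistical and make no claim about running time.

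## 1 INTRODUCTION

Classifiers that must withstand test-time attacks are prone to overfitting, and a common remedy is to train on more data than the true distribution can supply. The additional instances may be synthetic, outdated, noisy or collected from another population (Gowal et al., 2021; Xing et al., 2022). They reduce variance and introduce bias.

Selvi et al. (2025) measure this bias with the type-1 Wasserstein distance. They train an adversarially robust linear classifier over the intersection of two Wasserstein balls, one around each dataset, and report lower out-of-sample adversarial errors than are obtained by mixing the datasets. Their statistical guarantee uses radii of order $N^{-1/n}$ for $N$ instances in dimension $n$. It leaves a basic question open: *given the amount of data available at each Wasserstein distance from the truth, how small can the adversarial error be made, and by what method?*

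The difficulty is that the misclassification loss is discontinuous. Moving the mass within distance $\sqrt\rho$ of a decision boundary across that boundary costs order $\rho$, yet changes the error by order $\sqrt\rho$. An instance at distance $\rho$ is thus reliable for the coarse shape of the risk and unreliable for its fine shape. One weight per instance cannot express this.

We answer the question under a bounded-density assumption on the true features and a lower bound on the label price (Assumption 1). Let $N(r)$ count the instances whose distance bound is less than $r$. Our main result is that the minimax excess adversarial error of linear classifiers equals, up to universal constant factors,

$$
\sup\Big\{\sum_{j\ge0}\Delta_j\ :\ 0\le\Delta_j\le2^{-j},\quad \sum_{i=0}^{j}2^i\Delta_i^2\,N(2^{-i}\Delta_i)\le n(j+1)\quad\forall j\ge0\Big\}.
$$

No logarithmic factor is lost, and the distances are arbitrary. Up to one logarithm, the formula has a simple reading: error $\delta$ is attainable exactly when $N(r)\gtrsim nr/\delta^3$ for every $r$ between $\delta^2$ and $\delta$. A few accurate instances and many crude ones can therefore achieve polynomially more than either group alone. We study the misclassification error itself, which is the quantity reported in the experiments of Selvi et al., and not its logistic surrogate.

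Section 2 reviews related work and Section 3 states the model. Section 4 introduces the estimator. Section 5 contains the main result, its closed forms in special cases, and a comparison with mixtures. Section 6 removes the need to know the distances. All proofs are in the appendices.

## 2 RELATED WORK

**Intersecting ambiguity sets.** Intersections of Wasserstein balls around several datasets are studied by Taskesen et al. (2021), Selvi et al. (2025), Rychener et al. (2024) and Li and Wu (2026). This literature develops reformulations, algorithms and coverage guarantees. We instead ask what the best of all learning methods can achieve from the same prior information.

**Learning from biased sources.** Classical bounds select the closest sources (Crammer et al., 2008) or weight them (Ben-David et al., 2010). Hanneke and Kpotufe (2019, 2022) obtain minimax rates under transfer exponents and show the value of a ranking of the sources. Chakraborty and Maity (2026) give the minimax rate of parameter estimation for arbitrary bias configurations. It is known in other models that two datasets together can beat both individual rates (Hanneke and Kpotufe, 2024; Zhou and Yang, 2025). We are not aware of a published minimax characterization of classification error under an arbitrary list of Wasserstein constraints.

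**Distribution drift.** When consecutive distributions differ by $\rho$ in total variation, the agnostic rate for VC dimension $n$ is $(n\rho)^{1/3}$ (Barve and Long, 1997; Long, 1999). Mazzetto and Upfal (2023) adapt a window to unknown drift at a doubly logarithmic cost. Ma et al. (2026) study efficient learning of halfspaces under total variation drift, and Keehan et al. (2025) weight observations under Wasserstein drift. In our model, Wasserstein drift costs exactly one logarithm more than the total variation rate.

**Techniques.** Telescoping with level-dependent sample sizes is the idea of multilevel Monte Carlo (Giles, 2008), which Giles et al. (2015) combine with smoothed indicators. Our levels are parts of the loss, and our sources are not coupled. The cumulative constraints in our formula resemble those of the generalized random energy model (Derrida, 1985). The lower bound uses the second-moment method for estimation (cf. Banks et al., 2018), and Section 6 uses the selection rule of Goldenshluger and Lepski (2011).

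## 3 PRELIMINARIES

Instances are pairs $\xi=(x,y)\in\mathbb R^n\times\{-1,+1\}$, and $\mathbb P^0$ is the true distribution. Fix $p,q\in[1,\infty]$ with dual exponents $p^\star,q^\star$, and an attack strength $\alpha\ge0$.

**Adversarial error.** A linear classifier is a pair $h=(\beta,\beta_0)$ with $\|\beta\|_{q^\star}=1$ and $\beta_0\in\mathbb R$. An attack $z$ with $\|z\|_p\le\alpha$ can achieve $y(\beta^\top(x+z)+\beta_0)\le0$ if and only if the *violation*

$$s_h(\xi):=\alpha\|\beta\|_{p^\star}-y(\beta^\top x+\beta_0)$$

is nonnegative. The adversarial error of $h$ is $R(h):=\mathbb P^0(s_h\ge0)$.

**Biased data.** We measure bias in the same way as Selvi et al. (2025).

**Definition 1.** Let $d(\xi,\xi')=\|x-x'\|_q+\kappa\,\mathbb 1[y\ne y']$. The Wasserstein distance $\mathrm W(\mathbb P,\mathbb P')$ is the infimum of $\mathbb E\,d(\xi,\xi')$ over all couplings of $\mathbb P$ and $\mathbb P'$.

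**Assumption 1.** We have $\kappa\ge1$. Under $\mathbb P^0$, the projection $\beta^\top x$ has a density bounded by $1$ whenever $\|\beta\|_{q^\star}=1$.

A density bound $A$ with $\kappa\ge1/A$ reduces to this case by multiplying the features, $\alpha$, $\kappa$ and all distances by $A$. The assumption excludes discrete features. Some condition of this kind is needed, since an arbitrarily small shift can move an atom across a boundary. We impose no label model, no tail condition and no regularity on the biased distributions.

**Assumption 2.** The training instances $\xi^1,\dots,\xi^M$ are independent, and $\xi^i$ has a distribution $\mathbb P^i$ with $\mathrm W(\mathbb P^i,\mathbb P^0)\le\rho_i$, where $0\le\rho_1\le\dots\le\rho_M$.

Instances from the true distribution have $\rho_i=0$, and a dataset from a single source corresponds to a run of equal values. We write $N(r):=\#\{i:\rho_i<r\}$.

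**Minimax error.** The quantity of interest is

$$\mathcal M:=\inf_{\widehat h}\ \sup_{\mathbb P^0,\dots,\mathbb P^M}\ \mathbb E\big[R(\widehat h)-\inf_hR(h)\big].$$

The infimum is over all possibly randomized methods that output a linear classifier. The supremum is over all distributions satisfying Assumptions 1 and 2.

## 4 SPLITTING THE ADVERSARIAL LOSS

For $j\ge0$ let $\varphi_j(s):=\min\{1,2^j\max\{s,0\}\}$. Define the *bands* $\psi_0:=\varphi_0$ and $\psi_j:=\varphi_j-\varphi_{j-1}$ for $j\ge1$. They are nonnegative and sum to $\mathbb 1[s>0]$. Put $R_j(h):=\mathbb E_{\mathbb P^0}\psi_j(s_h)$.

**Observation 1.** *Under Assumptions 1 and 2, we have $R=\sum_{j\ge0}R_j$, and for all $h,i,j$,*

$$0\le R_j(h)\le2^{-j},\qquad \big|\mathbb E_{\mathbb P^i}\psi_j(s_h)-R_j(h)\big|\le2^j\rho_i .$$

Fine bands are more sensitive to bias, but they carry less mass and so need fewer instances. We therefore estimate band $j$ from the first $m_j$ instances:

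$$\widehat R_m(h):=\sum_{j\ge0}\widehat R_{j,m_j}(h),\qquad \widehat R_{j,k}(h):=\frac1k\sum_{i=1}^k\psi_j(s_h(\xi^i)),\qquad \widehat R_{j,0}:=0 .$$

The classifier $\widehat h_m$ is a minimizer of $\widehat R_m$.

To avoid losing a logarithm, we bound the fluctuations of many bands at once. For $L\in\{1,2,4,\dots\}$, let $J_L:=\{L-1,\dots,2L-2\}$. These *blocks* partition the nonnegative integers.

**Definition 2.** Let $\nu\ge n$. A sequence $m=(m_j)_{j\ge0}$ is a *$\nu$-plan* if, for every $L$ and $j\in J_L$, either $m_j=0$ or $m_j$ is a power of two in $[\nu L2^j,M]$. It is *safe* if $\rho_{m_j}\le4^{-j}$ whenever $m_j>0$. We set

$$V_L(m):=\Big(\nu L\sum_{j\in J_L:\,m_j>0}\frac{2^{-j}}{m_j}\Big)^{1/2},\qquad V(m):=\sum_LV_L(m)+\sum_{j:\,m_j=0}2^{-j},$$

and $B(m):=\sum_{j:\,m_j>0}2^j\rho_{m_j}$.

There are finitely many $\nu$-plans, and $V$ does not depend on the distances. For a function of $h$, the norm $\|\cdot\|$ is the supremum of its absolute value.

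**Proposition 1.** *There is a universal constant $C_0\ge1$ such that, under Assumptions 1 and 2, the following holds for every safe $\nu$-plan $m$. Each process $Z_L:=\sum_{j\in J_L}(\widehat R_{j,m_j}-\mathbb E\widehat R_{j,m_j})$ satisfies*

$$\mathbb E\|Z_L\|\le C_0V_L(m),\qquad \Pr\big(\|Z_L\|>C_0V_L(m)\big)\le e^{-\nu L}.$$

*Consequently, $\mathbb E\|\widehat R_m-R\|\le B(m)+C_0V(m)$.*

## 5 MAIN RESULT

We now show that no method improves on the best plan by more than a constant factor. For $\nu>0$, call $(\Delta_j)_{j\ge0}$ *$\nu$-feasible* if

$$0\le\Delta_j\le2^{-j}\quad\text{and}\quad\sum_{i=0}^j2^i\Delta_i^2\,N(2^{-i}\Delta_i)\le\nu(j+1)\qquad\forall j\ge0. \tag{1}$$

Let $\Gamma(\nu)\in(0,2]$ be the supremum of $\sum_j\Delta_j$ over all $\nu$-feasible sequences. Since $N$ is nondecreasing, scaling a sequence down shows that

$$\Gamma(t\nu)\le\sqrt t\,\Gamma(\nu)\qquad\forall t\ge1. \tag{2}$$

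To interpret (1), suppose that nature hides a dip of depth $\Delta_j$ and width $2^{-j}$ in the risk around the best classifier. Erasing this dip costs about $2^{-j}\Delta_j$ in transport, so only $N(2^{-j}\Delta_j)$ instances have to exhibit it. Each of them carries about $2^j\Delta_j^2$ units of information, while locating a boundary to precision $2^{-j}$ takes about $n(j+1)$ units.

**Proposition 2.** *For every $\nu\ge n$ there is a safe $\nu$-plan $m^\circ$, determined by $\nu$ and $\rho_1,\dots,\rho_M$, with $B(m^\circ)+V(m^\circ)\le8\,\Gamma(\nu)$.*

**Theorem 1 (main).** *For all $n,M\ge1$, $p,q\in[1,\infty]$, $\alpha\ge0$, $\kappa\ge1$ and $0\le\rho_1\le\dots\le\rho_M$, the minimax error under Assumptions 1 and 2 satisfies*

$$\frac{\Gamma(n)}{4000}\ \le\ \mathcal M\ \le\ 16\,C_0\,\Gamma(n).$$

*The upper bound is achieved by $\widehat h_{m^\circ}$ with $\nu=n$. The lower bound persists if we also require $\mathrm W(\mathbb P^i,\mathbb P^k)\le|\rho_i-\rho_k|$ for all $0\le i,k\le M$, where $\rho_0:=0$.*

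The following corollaries concern the same model. The first states how much data is needed at each distance.

**Corollary 1.** *Let $\delta\in(0,1]$.*

1. *If $N(r)\ge nr/\delta^3$ for all $r\in[\delta^2,\delta]$, then $\mathcal M\lesssim\delta\log(2/\delta)$.*
2. *If $N(r)\le nr/\delta^3$ for some $r\in[\delta^2,\delta]$, then $\mathcal M\gtrsim\delta$.*

In particular, about $n/\delta^2$ instances are needed within distance $\delta$, but only about $n/\delta$ within distance $\delta^2$. Next, we specialize to the two datasets of Selvi et al. (2025).

**Corollary 2.** *With $N_0\ge n$ true instances and $\widehat N$ auxiliary instances within distance $\rho>0$,*

$$\mathcal M\asymp\sqrt{\frac n{N_0+\widehat N}}+\min\left\{\sqrt{\frac n{N_0}},\ \sqrt\rho,\ \Big(\frac{\rho n}{N_0}\log\Big(2+\frac n{N_0\rho^2}\Big)\Big)^{1/3}\right\}.$$

For example, let $\rho=n/N_0=\delta^2$ with $\delta\le 1/2$, and let $\widehat N$ be large. Either dataset alone leaves an error of at least order $\delta$, whereas together they give order $\delta^{4/3}\log^{1/3}(1/\delta)$. When the quality of the data decays gradually, the formula exhibits a phase transition.

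**Corollary 3.** *Let $\rho_i=\rho\,i^a$ with $\rho,a>0$. Suppose that $\rho_M\ge1$ and $\theta:=\rho n^a\le1/2$. Then, with constants depending only on $a$,*

$$\mathcal M\asymp\begin{cases}\big(\theta\log^a(1/\theta)\big)^{1/(2+a)}&\text{if }a<1,\\ \theta^{1/3}\log(1/\theta)&\text{if }a=1,\\ \theta^{1/(2a+1)}&\text{if }a>1.\end{cases}$$

*The rate for $a=1$ is also the minimax rate under the drift condition $\mathrm W(\mathbb P^i,\mathbb P^{i-1})\le\rho$ for all $i\ge1$.*

Fine scales dominate for $a<1$ and coarse scales for $a>1$. At $a=1$, logarithmically many scales contribute equally.

Finally, we compare with training on a mixture of the data. This covers weighted datasets, sliding windows and exponential forgetting, provided that the weights are fixed in advance. They may depend on the $\rho_i$.

**Proposition 3.** *Let $n=1$, fix a probability vector $\omega\in\mathbb R^M$, and let $\widehat h$ minimize $\sum_i\omega_i\mathbb 1[s_h(\xi^i)\ge0]$. If $\delta\in(0,1]$ satisfies $N(\delta^2)\le\delta^{-2}$, then $\widehat h$ has expected excess error $\gtrsim\delta$ for some distributions that satisfy Assumptions 1 and 2 and $\mathrm W(\mathbb P^i,\mathbb P^k)\le|\rho_i-\rho_k|$.*

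Under drift $\rho\le1/2$ we may take $\delta=\rho^{1/4}$. Every such mixture is therefore polynomially worse than the optimal rate $\rho^{1/3}\log(1/\rho)$ for a long history.

## 6 SETTING POOL SIZES WITHOUT THE DISTANCES

The plan $m^\circ$ uses the $\rho_i$, which are rarely known. Their ordering is often available, for instance from time stamps, and it turns out to suffice. Fix $\eta\in(0,1)$ and let

$$\nu:=n+\log(2+\log_2M)+\log(1/\eta).$$

Write $m\vee m'$ for the entrywise maximum. For a $\nu$-plan $m$, define

$$A(m):=\max_{m'}\ \big(\|\widehat R_{m'}-\widehat R_{m'\vee m}\|-C_0V(m')\big)_+ ,$$

where $m'$ ranges over all $\nu$-plans. Let $\widehat m$ minimize $A(m)+C_0V(m)$. This rule does not use the $\rho_i$.

**Theorem 2.** *For every nondecreasing list of distances and all distributions satisfying Assumptions 1 and 2, with probability at least $1-\eta$,*

$$R(\widehat h_{\widehat m})-\inf_hR(h)\ \le\ 80\,C_0\,\Gamma(\nu)\ \le\ 80\,C_0\sqrt{\nu/n}\ \Gamma(n).$$

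At fixed confidence, one method thus attains the order of $\mathcal M$ for all lists of distances, as long as $n\gtrsim\log\log M$.

**Remark 1.** Theorem 2 bounds the excess error but does not provide a computable certificate, because $\Gamma$ depends on the unknown distances. It is therefore compatible with the finding of Rychener et al. (2024) that frequentist guarantees do not benefit from sources of unknown bias. The rule does use the ordering and the normalization in Assumption 1.

**Remark 2.** Apart from measurability, the upper bounds use three properties of the functions $s_h$: they are $1$-Lipschitz in $x$, they have densities bounded by $2$ under $\mathbb P^0$, and their subgraphs have VC dimension at most $n+2$. These bounds hold equally for nonlinear families with the same properties.

## 7 CONCLUSIONS

Under Assumption 1, a single optimization problem determines the value of any collection of independent Wasserstein-biased instances for adversarially robust linear classification. The optimal method chooses how much data to trust separately at each distance from the decision boundary, and it needs little more than a ranking of the sources.

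Computation remains open: $\widehat R_m$ is nonconvex, and it would be useful to find noise conditions under which it can be minimized efficiently. On the statistical side, we have not treated label prices below $1$ or methods that output nonlinear classifiers, and we have not shown that the doubly logarithmic term in Theorem 2 is necessary.

## A NOTATION AND TOOLS

The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, which in Corollary 3 may depend on $a$. All risks and estimates in Section 4 are continuous in $h$, so suprema may be taken over a countable dense set. The function $\widehat R_m$ attains its minimum because it is constant on each of $\{\beta_0\ge b\}$ and $\{\beta_0\le-b\}$ for large $b$.

We use symmetrization, the contraction principle and Dudley's entropy bound (Ledoux and Talagrand, 1991), as well as the following results.

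**(T1)** (Haussler, 1995.) For any probability measure and any $t\in(0,1]$, a class of sets of VC dimension at most $v$ has an $L^1$-cover of radius $t$ with at most $e(v+1)(2e/t)^v$ elements.

**(T2)** (Talagrand's inequality; Klein and Rio, 2005.) Let $Z=\sup_h|\sum_if_{h,i}(\xi^i)|$, where $h$ ranges over a countable set and the $\xi^i$ are independent but not necessarily identically distributed. Suppose that the summands are centered and bounded by $U$ in absolute value, and that their variances sum to at most $w$ for each $h$. Then $Z\le C(\mathbb EZ+\sqrt{wt}+Ut)$ with probability at least $1-e^{-t}$, for every $t>0$.

**(T3)** On the real line, the type-1 Wasserstein distance is the $L^1$-distance between the distribution functions.

## B PROOFS

### B.1 Proof of Observation 1

The event that $s_h$ lies in a given interval implies that $\beta^\top x$ lies in one of two intervals of the same length. Hence $s_h$ has a density bounded by $2$ under $\mathbb P^0$, and $R(h)=\mathbb P^0(s_h>0)=\sum_jR_j(h)$.

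For $j\ge1$, the band $\psi_j$ is a tent of height $1/2$ on $[0,2^{1-j}]$. Its integral is $2^{-j-1}$, so $R_j\le2^{-j}$. Also $R_0\le1$.

Each $\psi_j$ is $2^j$-Lipschitz with values in $[0,1]$, and $s_h$ is $1$-Lipschitz in $x$ for $\|\cdot\|_q$. Instances with different labels are at distance at least $\kappa\ge1$. Thus $\psi_j\circ s_h$ is $2^j$-Lipschitz for $d$, and integrating against couplings gives the last claim. ∎

### B.2 Proof of Proposition 1

Fix $L$. Sums over $j$ below run over those $j\in J_L$ with $m_j>0$. If there are none, then $Z_L=0$. Otherwise, let $\mu$ be the smallest of these $m_j$ and put

$$\sigma^2:=\sum_j\frac{2^{-j}}{m_j},\qquad g_i(h):=\sum_j\frac{\mathbb 1[i\le m_j]}{m_j}\psi_j(s_h(\xi^i)).$$

Then $Z_L=\sum_i(g_i-\mathbb Eg_i)$ and $V_L(m)=\sigma\sqrt{\nu L}$. An index $j$ with $m_j=\mu$ satisfies $\sigma^2\ge2^{-j}/\mu$, $\mu\ge\nu L2^j$ and $j\le2L$. Therefore

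$$\frac{\nu L}\mu\le\sigma\sqrt{\nu L},\qquad\frac1\mu\le4^L\sigma^2. \tag{3}$$

*Variance.* Since $\sum_j\psi_j\le1$, we have $0\le g_i\le1/\mu$. By Cauchy–Schwarz, also

$$g_i(h)^2\le\sum_j\mathbb 1[i\le m_j]\,\psi_j(s_h(\xi^i))/m_j^2 .$$

Observation 1 and safety give $\mathbb E\psi_j(s_h(\xi^i))\le2\cdot2^{-j}$ for $i\le m_j$. Hence $\sum_i\mathbb Eg_i(h)^2\le2\sigma^2$ for every $h$.

*Entropy.* The functions $s_h$ lie in the linear span of $yx_1,\dots,yx_n,y,1$. Their subgraphs $E_h=\{(\xi,u):u<s_h(\xi)\}$ thus have VC dimension at most $n+2$. We have $\psi_j(s)=\int\mathbb 1[u<s]\psi_j'(u)\,du$ and $\int|\psi_j'|=1$. Given the data, the measure

$$\Pi:=\sum_j\frac1{m_j}\sum_{i\le m_j}\delta_{\xi^i}\otimes|\psi'_j(u)|\,du$$

has mass at most $L$. By (3),

$$\sum_i\big(g_i(h)-g_i(h')\big)^2\le\frac1\mu\sum_i|g_i(h)-g_i(h')|\le4^L\sigma^2\,\Pi(E_h\triangle E_{h'}).$$

By (T1), the set of vectors $(g_i(h))_i$ therefore has Euclidean log-covering number at most $Cn(L+\log_+(\sigma/\varepsilon))$ at radius $\varepsilon$.

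*Chaining.* Let $\epsilon_i$ be independent random signs, and set

$$X:=\mathbb E\sup_h\Big|\sum_i\epsilon_ig_i(h)\Big|,\qquad D^2:=\sup_h\sum_ig_i(h)^2 .$$

Dudley's bound gives $X\le C\sqrt{nL}\,(\mathbb ED+\sigma)$. Symmetrization and contraction give $\mathbb ED^2\le2\sigma^2+8X/\mu$. Hence $X\le C\sqrt{nL}\,(\sigma+\sqrt{X/\mu})$. Solving for $X$ and using (3) and $n\le\nu$, we obtain

$$\mathbb E\|Z_L\|\le2X\le C\big(\sigma\sqrt{nL}+nL/\mu\big)\le CV_L(m).$$

The tail bound follows from (T2) with $U=1/\mu$, $w=2\sigma^2$ and $t=\nu L$, again using (3).

Finally, Observation 1 gives

$$\|\widehat R_m-R\|\le B(m)+\sum_{j:\,m_j=0}2^{-j}+\sum_L\|Z_L\|,$$

which proves the last claim. ∎

### B.3 Proof of Proposition 2

Fix a block $J_L$. For $\lambda>0$ and $j\in J_L$, let

$$\Delta_j(\lambda):=\max\{\Delta\in[0,2^{-j}]:2^j\Delta\,N(2^{-j}\Delta)\le\lambda\}.$$

The maximum exists because $N$ is nondecreasing and left-continuous. It is positive because $N\le M$. Moreover, $\Delta_j(\lambda)$ is nondecreasing in $\lambda$ and $\Delta_j(\lambda)/\lambda$ is nonincreasing, so $\Delta_j(\cdot)$ is continuous. We can thus choose $\lambda$ such that $\Delta_j:=\Delta_j(\lambda)$ and $S_L:=\sum_{j\in J_L}\Delta_j$ satisfy

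$$\lambda S_L=\nu L .$$

Then $\sum_{j\in J_L}2^j\Delta_j^2N(2^{-j}\Delta_j)\le\nu L$. Make this choice in every block. For $j\in J_L$, the sum in (1) is at most $\nu(2L-1)\le2\nu(j+1)$. By (2),

$$\sum_LS_L\le\sqrt2\,\Gamma(\nu).$$

We now define the plan on $J_L$. If $\Delta_j=2^{-j}$, set $m_j^\circ=0$. Otherwise, letting $\Delta\downarrow\Delta_j$ shows that

$$2^j\Delta_j\cdot\#\{i:\rho_i\le2^{-j}\Delta_j\}\ge\lambda .$$

Round this count down to a power of two $k_j$. Then

$$\rho_{k_j}\le2^{-j}\Delta_j\le4^{-j},\qquad2^{-j}/k_j\le2\Delta_j/\lambda. \tag{4}$$

Set $m^\circ_j=k_j$ if $k_j\ge\nu L2^j$, and $m_j^\circ=0$ if not. This is a safe $\nu$-plan.

By (4), the block contributes at most $S_L$ to $B(m^\circ)$, and

$$V_L(m^\circ)\le(2\nu LS_L/\lambda)^{1/2}=\sqrt2S_L .$$

If $j\in J_L$ and $m_j^\circ=0$, then either $2^{-j}=\Delta_j\le S_L$, or

$$4^{-j}<\nu L2^{-j}/k_j\le2\nu L\Delta_j/\lambda\le2S_L^2 .$$

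These terms $2^{-j}$ are distinct powers of two, each at most $\sqrt2S_L$, so they sum to at most $2\sqrt2S_L$. In total,

$$B(m^\circ)+V(m^\circ)\le(1+3\sqrt2)\sqrt2\,\Gamma(\nu)\le8\,\Gamma(\nu).$$

∎

### B.4 Proof of Theorem 1

The excess error of $\widehat h_{m^\circ}$ is at most $2\|\widehat R_{m^\circ}-R\|$. The upper bound thus follows from Propositions 1 and 2. We prove the lower bound in five steps.

**Step 1: thinning the scales.** Take an $n$-feasible sequence with sum at least $\frac45\Gamma(n)$, and put $r_j:=2^{-j}\Delta_j$. Group the indices with $\Delta_j>0$ according to the dyadic interval $(2^{-l-1},2^{-l}]$ that contains $r_j$. Each group is finite, since $r_j\le4^{-j}$. If $j^*$ is the largest index of a group, then the $\Delta_j$ in that group sum to at most $2^{j^*+1}2^{-l}\le4\Delta_{j^*}$.

Keep only the largest index of each group, and set all other $\Delta_j$ and $r_j$ to zero. The new sequence is still $n$-feasible, and $\sum_j\Delta_j\ge\Gamma(n)/5$. Each interval $(\rho,2\rho)$ now contains $r_j$ for at most two indices $j$. Write $I_j:=2^j\Delta_j^2N(r_j)$, so that $\sum_{i\le j}I_i\le n(j+1)$ for all $j$.

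**Step 2: the distributions.** Define

$$H_j(t):=2^j\operatorname{sign}(t)\,\mathbb 1[2^{-j}\le|t|<2^{1-j}],\qquad T_j(t):=\int_t^\infty H_j .$$

The $H_j$ have disjoint supports and zero integrals. Each $T_j$ takes values in $[0,1]$, equals $1$ at $0$, vanishes outside $(-2,2)$, and has integral $3\cdot2^{-j}$.

For $\rho\ge0$, let

$$a_j(\rho):=\tfrac12\Delta_j\min\{1,(2-2\rho/r_j)_+\},\qquad f_\rho:=\sum_ja_j(\rho)H_j,$$

with $a_j:=0$ when $\Delta_j=0$. Then $|f_\rho|\le1/2$ and $\int f_\rho=0$.

For $u\in[2,98]^n$, define $\mathbb P_{u,\rho}$ as follows. Draw $k$ uniformly from $\{1,\dots,n\}$ and $z$ uniformly from $[0,100]$. Draw a vector $g$ with $g_1=0$ and standard Gaussian remaining coordinates. All these draws are independent. Given them, draw $y\in\{-1,+1\}$ with probabilities $\frac12(1+yf_\rho(z-u_k))$, and set

$$x=(z+\alpha y)\,e_1+K\,\mathbb 1[k\ge2]\,e_k+2\sqrt n\,g .$$

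Here $e_k$ are the coordinate vectors, and $K$ is a large number chosen in Step 5. We take $\mathbb P^i=\mathbb P_{u,\rho_i}$ for $0\le i\le M$, with $u$ drawn uniformly from $[2,98]^n$.

**Step 3: the assumptions hold.** The variables $k,y,g$ are independent, and $y$ is uniform. Given them, $z$ has density $(1+yf_\rho(z-u_k))/100\le1/50$.

Let $\|\beta\|_{q^\star}=1$. If $|\beta_1|\ge1/2$, then $\beta^\top x$ has density at most $1/25$ given $(k,y,g)$. Otherwise, the remaining coordinates of $\beta$ have $\ell_{q^\star}$-norm at least $1/2$, and hence Euclidean norm at least $1/(2\sqrt n)$. Given $(k,y,z)$, the projection is then Gaussian with variance at least $1$. This proves Assumption 1.

To couple $\mathbb P_{u,\rho}$ and $\mathbb P_{u,\rho'}$, keep $(k,y,g)$ fixed and transport $z$. Only the first coordinate moves, so (T3) gives

$$\mathrm W(\mathbb P_{u,\rho},\mathbb P_{u,\rho'})\le\frac3{100}\sum_j2^{-j}|a_j(\rho)-a_j(\rho')| .$$

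The function $2^{-j}a_j$ has slope $-1$ on $(r_j/2,r_j)$ and is constant on either side. By Step 1, each point lies in at most two of these intervals. The right-hand side is therefore at most $|\rho-\rho'|$. This proves Assumption 2 and the additional requirement in the theorem.

**Step 4: no coordinate of $u$ can be located.** We claim that, for every $k$ and every function $\widehat t$ of the data,

$$\Pr(|\widehat t-u_k|<2)\le1/2. \tag{5}$$

We may reveal the latent variables $(k_i,z_i,g_i)$ of all instances. Condition on the other coordinates of $u$ and on any internal randomness of $\widehat t$. Let $\mathbb Q$ be the law of the data when the labels of instances with $k_i=k$ are fair coins. When $u_k=v$, the likelihood ratio with respect to $\mathbb Q$ is

$$\Lambda_v=\prod_i\big(1+\mathbb 1[k_i=k]\,y_if_{\rho_i}(z_i-v)\big).$$

By independence,

$$\mathbb E_{\mathbb Q}\Lambda_v\Lambda_{v'}\le\exp\Big(\frac{\Omega}{100\,n}\Big),\qquad\Omega:=\sum_i\Big|\int f_{\rho_i}(z-v)f_{\rho_i}(z-v')\,dz\Big| .$$

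Suppose that $\tau:=|v-v'|\in(0,4)$. Let $J$ be the largest $j$ with $2^{2-j}>\tau$, so that $J+1\le\log_2(8/\tau)$. For $l\ge0$, the integral of $H_j(z-v)H_{j+l}(z-v')$ has absolute value at most

$$\|H_j\|_\infty\|H_{j+l}\|_1=2^{j+1}.$$

It vanishes for $j>J$, because the supports are then disjoint. The same holds with $v$ and $v'$ exchanged.

Since $a_j(\rho_i)=0$ unless $\rho_i<r_j$, we have $\sum_i2^ja_j(\rho_i)^2\le I_j/4$. Using the inequality

$$2^ja_ja_{j+l}\le\tfrac12\,2^{-l/2}\big(2^ja_j^2+2^{j+l}a_{j+l}^2\big),$$

we obtain

$$
\begin{aligned}
\Omega&\le4\sum_i\sum_{j\le J}\sum_{l\ge0}2^ja_j(\rho_i)a_{j+l}(\rho_i)
\le\frac12\sum_{l\ge0}2^{-l/2}\sum_{j\le J}(I_j+I_{j+l})\\
&\le n\sum_{l\ge0}2^{-l/2}(J+l+1)\le12\,n(J+1).
\end{aligned}
$$

It follows that $\mathbb E_{\mathbb Q}\Lambda_v\Lambda_{v'}\le\sqrt{8/\tau}$.

The probability in (5) equals $\mathbb E_{\mathbb Q}Y$, where

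$$Y=\frac1{96}\int_2^{98}\Lambda_v\,\mathbb 1[|\widehat t-v|<2]\,dv .$$

Two points within distance $2$ of $\widehat t$ are within distance $4$ of each other. Hence

$$(\mathbb E_{\mathbb Q}Y)^2\le\mathbb E_{\mathbb Q}Y^2\le\frac1{96^2}\iint_{|v-v'|<4}\mathbb E_{\mathbb Q}\Lambda_v\Lambda_{v'}\,dv\,dv'\le\frac2{96}\int_0^4\sqrt{8/\tau}\,d\tau<\frac14 .$$

This proves (5).

**Step 5: the excess error.** Let $G:=\frac1{200}\sum_j\Delta_j\ge\Gamma(n)/1000$. Under $\mathbb P^0$ and given $(k,g)$, the rule $\pm\operatorname{sign}(z-t)$ has error

$$\frac12\mp\frac1{200}\sum_j\Delta_jT_j(t-u_k)\ \ge\ \frac12-G\,\mathbb 1[|t-u_k|<2]. \tag{6}$$

The adversary may use the attack $-\alpha ye_1$, which turns the first feature into $z$. Given $(k,g)$, a linear classifier with $\beta_1\ne0$ then acts as one of the rules in (6). A classifier with $\beta_1=0$ has error at least $1/2$.

For fixed test values $(k,g)$, the threshold of a learned classifier $\widehat h$ is a function of the training data and internal randomness. Thus (5) and (6) give

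$$\mathbb E\,R(\widehat h)\ge\frac12-\frac G2,$$

where the expectation includes the draw of $u$.

On the other hand, take

$$\beta=e_1-\frac1K\sum_{k\ge2}(u_k-u_1)e_k,\qquad\beta_0=-u_1 .$$

Normalizing this classifier does not change its error. It errs exactly when

$$y(z-u_k)\le\alpha(\|\beta\|_{p^\star}-1)-2\sqrt n\,y\,\beta^\top g .$$

The right-hand side tends to zero in $L^1$ as $K\to\infty$, uniformly in $u$. Since $z$ has bounded density given $(k,y,g)$, the error tends uniformly to the value of (6) for $+\operatorname{sign}(z-u_k)$, which is $1/2-G$. Fix $K$ such that it is at most $1/2-3G/4$ for all $u$.

The expected excess error, averaged over $u$, is then at least $G/4\ge\Gamma(n)/4000$. ∎

### B.5 Proof of Corollary 1

For the first claim, take an $n$-feasible sequence, and let $J$ be the largest index with $2^{-J}\ge\delta$. If $j\le J$ and $\Delta_j\ge\delta$, then

$$N(2^{-j}\Delta_j)\ge N(2^{-j}\delta)\ge n2^{-j}/\delta^2 .$$

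By (1), the squares of these $\Delta_j$ sum to at most $\delta^2(J+1)$. By Cauchy–Schwarz, the $\Delta_j$ themselves sum to at most $\delta(J+1)$. The other terms with $j\le J$ sum to at most $\delta(J+1)$, and those with $j>J$ to at most $2\delta$. Thus $\Gamma(n)\lesssim\delta\log(2/\delta)$.

For the second claim, choose $j\ge0$ with $r/(2\delta)<2^{-j}\le r/\delta$. The sequence whose only nonzero entry is $\Delta_j=\delta/2$ is $n$-feasible, because $\delta/2<2^{-j}$ and $2^j(\delta/2)^2N(r)\le n/2$. Thus $\Gamma(n)\ge\delta/2$.

Both claims now follow from Theorem 1. ∎

### B.6 Proof of Corollary 2

Put $\zeta:=n/N_0$ and $\widehat\zeta:=n/(N_0+\widehat N)$, and let

$$c_j:=\sqrt{\zeta(j+1)2^{-j}},\qquad\mu_j:=\min\{2^j\rho,\ 2^{-j},\ c_j\}.$$

In an $n$-feasible sequence, entries with $\Delta_j>2^j\rho$ satisfy $\Delta_j^2\le\widehat\zeta(j+1)2^{-j}$. They therefore sum to at most $C\widehat\zeta^{1/2}$. All other entries satisfy $\Delta_j\le\mu_j$.

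The sequence $2^j\rho$ grows geometrically, while every tail sum of $\min\{2^{-j},c_j\}$ is at most a constant times its first term. Hence $\sum_j\mu_j\lesssim\max_j\mu_j$. Conversely, the single entry $\Delta_0=\widehat\zeta^{1/2}$ is feasible, and so is each single entry $\Delta_j=\mu_j$. We conclude that

$$\Gamma(n)\asymp\widehat\zeta^{1/2}+\max_j\mu_j .$$

Both $2^{-j}$ and $c_j$ are nonincreasing. Thus $\max_j\mu_j$ is the smaller of

$$\max_j\min\{2^j\rho,2^{-j}\}\asymp\min\{1,\sqrt\rho\}\qquad\text{and}\qquad\max_j\min\{2^j\rho,c_j\}.$$

The second quantity equals $\sqrt\zeta$ if $\rho\ge\sqrt\zeta$. Otherwise, its two sequences cross where $8^j/(j+1)\asymp\zeta/\rho^2$. There $j+1\asymp\log(2+\zeta/\rho^2)$, and the value is of order $(\rho\zeta\log(2+\zeta/\rho^2))^{1/3}$ and at most $\sqrt\zeta$. In both cases, the second quantity is of order

$$\min\big\{\sqrt\zeta,\ (\rho\zeta\log(2+\zeta/\rho^2))^{1/3}\big\}.$$

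Since $\zeta\le1$, Theorem 1 gives the claim. ∎

### B.7 Proof of Corollary 3

For $r\le1$ we have $(r/\rho)^{1/a}-1\le N(r)\le(r/\rho)^{1/a}$. Also, $\sum_j2^j\Delta_j^2\le2$ whenever $0\le\Delta_j\le2^{-j}$. For such sequences, consider the conditions

$$\sum_{i\le j}2^{i(1-1/a)}\Delta_i^{2+1/a}\le b\,\theta^{1/a}(j+1)\qquad\forall j\ge0. \tag{7}$$

They are sufficient for $n$-feasibility when $b=1$, and necessary when $b=3$.

*Case $a>1$.* By (7),

$$\Delta_j\le\big(3\theta^{1/a}(j+1)2^{-j(1-1/a)}\big)^{a/(2a+1)},$$

and these bounds sum to $O(\theta^{1/(2a+1)})$. Conversely, the single entry $\Delta_0=\theta^{1/(2a+1)}$ is feasible.

*Case $a=1$.* Let $J$ be the largest index with $2^{-J}\ge\theta^{1/3}$, so that $J+1\asymp\log(1/\theta)$. Hölder's inequality and (7) give $\sum_{j\le J}\Delta_j\le(3\theta)^{1/3}(J+1)$, and the remaining terms sum to at most $2\theta^{1/3}$. Conversely, $\Delta_j=\theta^{1/3}\mathbb 1[j\le J]$ is feasible.

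*Case $a<1$.* Put $\delta:=(\theta\log^a(1/\theta))^{1/(2+a)}\le1$, and choose $J$ with $\delta/2<2^{-J}\le\delta$. Then $J+1\asymp\log(1/\theta)$, so $\theta^{1/a}(J+1)\asymp\delta^{1+2/a}$. For $j\le J$, (7) gives

$$\Delta_j\lesssim\big(\delta^{1+2/a}2^{j(1/a-1)}\big)^{a/(2a+1)} .$$

These bounds grow geometrically and are of order $\delta$ at $j=J$. The terms with $j>J$ sum to at most $\delta$. Conversely, the single entry $\Delta_J=c2^{-J}$ is feasible for a small constant $c$.

Theorem 1 now gives the three rates. The drift condition implies Assumption 2 with $\rho_i=i\rho$ by the triangle inequality. By the last sentence of Theorem 1, the lower bound also holds under that condition. ∎

### B.8 Proof of Proposition 3

Let $\gamma\in(0,1]$ be a small universal constant, and put $\vartheta_i:=(1-\rho_i/\delta^2)_+$ for $0\le i\le M$. Under $\mathbb P^i$, let $z$ be uniform on $[0,100]$, let $x=z+\alpha y$, and let

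$$\mathbb E[y\mid z]=\vartheta_i\operatorname{sign}(z-2)\,\mathbb 1[|z-2|<\gamma\delta]+(1-\vartheta_i)\operatorname{sign}(z-98)\,\mathbb 1[|z-98|<\delta].$$

As in Step 3 of B.4, Assumption 1 holds, and

$$\mathrm W(\mathbb P^i,\mathbb P^k)\le\frac{2\delta^2}{100}|\vartheta_i-\vartheta_k|\le|\rho_i-\rho_k| .$$

The classifier $h_t=(1,-t)$ errs exactly when $y(z-t)\le0$. Call it *good* if $|t-2|<\gamma\delta$. As in (6), we have $R(h_2)=1/2-\gamma\delta/100$. Every classifier other than the good ones, including those with $\beta=-1$, has error at least $1/2$.

Almost surely, the weighted training error of every good classifier exceeds that of $h_{98}$ by at least $S-U$, where

$$S:=-\sum_i\omega_iy_i\mathbb 1[2+\gamma\delta<z_i<98],\qquad U:=\sum_i\omega_i\mathbb 1[|z_i-2|\le\gamma\delta].$$

Let $w$ be the total weight of the instances with $\rho_i<\delta^2$. Then $\mathbb ES\ge(1-w)\delta/100$. Cauchy–Schwarz and $N(\delta^2)\le\delta^{-2}$ give $\|\omega\|_2\ge w\delta$.

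The centered sum $S':=S-\mathbb ES$ has variance between $\|\omega\|_2^2/2$ and $\|\omega\|_2^2$, and fourth moment at most $C\|\omega\|_2^4$. Hölder's inequality gives

$$\mathbb E(S')_+=\tfrac12\mathbb E|S'|\ge c\|\omega\|_2 .$$

The Paley–Zygmund inequality then gives $\Pr(S'\ge c\|\omega\|_2)\ge c$. Consequently, $\Pr(S\ge c_1\delta)\ge c_1$ for a universal constant $c_1>0$ that does not depend on $\gamma$.

Since $\mathbb EU=\gamma\delta/50$, Markov's inequality gives $\Pr(U\ge c_1\delta)\le c_1/2$ for small $\gamma$. With probability at least $c_1/2$, no good classifier minimizes the weighted training error. The expected excess error is thus at least $c_1\gamma\delta/200$. ∎

### B.9 Proof of Theorem 2

Let $m^\circ$ be the $\nu$-plan of Proposition 2, and write $B^\circ:=B(m^\circ)$ and $V^\circ:=V(m^\circ)$. Every $\nu$-plan $m\le m^\circ$ is safe, because the $\rho_i$ are nondecreasing.

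Plans have at most $(2+\log_2M)^L$ different restrictions to $J_L$. By Proposition 1, we therefore have $\|Z_L\|\le C_0V_L(m)$ for all $L$ and all plans $m\le m^\circ$, except with probability at most

$$\sum_L(2+\log_2M)^Le^{-\nu L}=\sum_L(\eta e^{-n})^L\le\eta .$$

We work on the event that all these bounds hold.

Let $m$ be any plan, and let $\mathcal S$ be any set of indices on which $m_j\le m_j^\circ$. Apply the bounds to the plan that equals $m$ on $\mathcal S$ and zero elsewhere. Together with Observation 1, this gives

$$\Big\|\sum_{j\in\mathcal S}(\widehat R_{j,m_j}-R_j)\Big\|\le B^\circ+C_0V(m). \tag{8}$$

For an arbitrary plan $m'$, take $\mathcal S=\{j:m'_j<m^\circ_j\}$. Then

$$\widehat R_{m'}-\widehat R_{m'\vee m^\circ}=\sum_{j\in\mathcal S}\big(\widehat R_{j,m'_j}-\widehat R_{j,m^\circ_j}\big).$$

Applying (8) to $m'$ and to $m^\circ$ shows that $A(m^\circ)\le2B^\circ+C_0V^\circ$.

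By the definitions of $A$ and $\widehat m$, and by (8) with $m=m^\circ$ and all indices,

$$
\begin{aligned}
\|\widehat R_{\widehat m}-R\|
&\le\|\widehat R_{\widehat m}-\widehat R_{\widehat m\vee m^\circ}\|+\|\widehat R_{\widehat m\vee m^\circ}-\widehat R_{m^\circ}\|+\|\widehat R_{m^\circ}-R\|\\
&\le\big(A(m^\circ)+C_0V(\widehat m)\big)+\big(A(\widehat m)+C_0V^\circ\big)+B^\circ+C_0V^\circ\\
&\le2\big(A(m^\circ)+C_0V^\circ\big)+B^\circ+C_0V^\circ\\
&\le5\,(B^\circ+C_0V^\circ)\ \le\ 40\,C_0\,\Gamma(\nu).
\end{aligned}
$$

The excess error of $\widehat h_{\widehat m}$ is at most twice this quantity. The second inequality of the theorem follows from (2). ∎
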